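\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{indentfirst}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{coro}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem*{rem}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal P}
\newcommand{\Kol}{\mathrm{Kol}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\norm}[1]{\Vert #1\Vert}

\title{Sharp rates of exponential approximation in the circular $\beta$-ensemble for powers $k\le cn$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

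\begin{abstract}
We find the size of the error in the exponential approximation of $|p_k|^2$, where $p_k$ is the $k$-th power sum of the circular $\beta$-ensemble with $n$ points. The results hold for each fixed $\beta>0$, in both Kolmogorov and total variation distance, uniformly for $1\le k\le cn$ with a small constant $c=c(\beta)>0$. The distance from $\frac{\beta}{2k}|p_k|^2$ to the mean one exponential law is $|\frac2\beta-1|\frac{k}{en}+O(k^2/n^2)$. If $|p_k|^2$ is divided by its mean instead, the distance is an explicit multiple of $k^2/n^3$, up to $O(k^3/n^4)$. For $\beta\ne2$ both leading terms are nonzero, and no other scaling improves the order $k^2/n^3$. We deduce this from an Edgeworth expansion in total variation, of any fixed order, for any fixed number of power sums; there $c$ also depends on the order and on the number. The main tool is an exact Stein identity that can be iterated even when $k$ is proportional to $n$.
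\end{abstract}

\section{Introduction}

Stein's method \cite{Stein} compares a random variable with a target law through an integration by parts formula, which the target satisfies exactly and the variable approximately. For random matrices, such a formula often comes from a reversible diffusion. In \cite{FR}, Fulman and Ross used the heat kernel to show that $|\Tr U|^2$, for a Haar unitary matrix $U$ of size $n$, is within Kolmogorov distance $O(n^{-1/2})$ of a mean one exponential variable $Z$. In \cite{Du}, Du used diffusions with drift to reach higher powers and the circular $\beta$-ensemble. This is the law of $n$ points $z_a=e^{\ii\theta_a}$ with density proportional to $\prod_{a<b}|z_a-z_b|^\beta$. Put
\[
p_k=\sum_{a=1}^n z_a^k,\qquad W_k=\frac{\beta}{2k}|p_k|^2,\qquad \widetilde W_k=\frac{|p_k|^2}{\E|p_k|^2}.
\]
For $\beta\ge1$ and $n$ large in terms of $k$ and $\beta$, the main theorem of \cite[Section 6]{Du} bounds the Kolmogorov distance between $W_k$ and $Z$ by a multiple of $C_{E'}^{1/4}k^{3/4}n^{-1/2}$. The quantity $C_{E'}$ defined there has order $k/n$ when $\beta\neq2$ and $k=o(n)$, so the stated bound then has order $kn^{-3/4}$.

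For $\beta=2$ the rate is now well understood. Johansson \cite{J97} proved super-exponential convergence for fixed powers. Courteaut, Johansson and Lambert \cite{CJL} gave total variation bounds for all powers, and Irfan \cite{Irfan} found the leading terms. These works use determinantal formulas.

For general $\beta$, Jiang and Matsumoto \cite{JM} obtained moment inequalities and Gaussian limits for the $p_k$; see \cite{Li} for a recent proof of the limits and \cite{Lam} for mesoscopic statistics. Webb \cite{Webb} obtained Wasserstein rates from circular Dyson Brownian motion. Using the method of \cite{LLW}, Johansson and Lambert \cite[Remark 1.1]{JL} gave the Wasserstein bound $O(k^{3/2}/n)$ for the first $k$ normalized power sums, when $n\ge2k$. On the real line, Angst, Herry, Malicet and Poly \cite{AHMP} proved the optimal total variation rate $1/n$ for fixed smooth test functions. Expansions of correlators in $1/n$ in the global regime were developed by Borot and Guionnet \cite{BG} on the line and by Witte and Forrester \cite{WF} on the circle. For $\beta\ne2$, we know of no earlier result that identifies the rate as a function of both $k$ and $n$.

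Our aim is to identify it in the range $1\le k\le cn$, where $\beta>0$ is fixed and $c=c(\beta)>0$ is small. Let $\alpha=2/\beta$, and let $d_*$ be the Kolmogorov or the total variation distance. Theorem \ref{main} states that, uniformly in this range,
\begin{equation}\label{intro}
d_*(W_k,Z)=\frac{|\alpha-1|}{e}\,\frac kn+O\Big(\frac{k^2}{n^2}\Big),\qquad
d_*(\widetilde W_k,Z)=a_*\,\alpha|\alpha-1|\,\frac{k^2}{n^3}+O\Big(\frac{k^3}{n^4}\Big),
\end{equation}
with explicit numerical constants $a_*$. The first formula replaces the bound of \cite{Du} by an asymptotic equality, in a stronger metric and for all $\beta>0$. The second shows that this error comes almost entirely from the choice of scale. For $\beta\ne2$, the distance from $|p_k|^2$ to the nearest exponential law has order exactly $k^2/n^3$. This is $n^{-3}$ for fixed $k$. It is $1/n$ when $k$ is a small multiple of $n$, a regime in which $W_k$ does not converge to $Z$ at all. For $\beta=2$ the leading terms in \eqref{intro} vanish, and \cite{CJL,Irfan} give more precise results.

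Both formulas follow from an Edgeworth expansion in total variation (Theorem \ref{edge}) and from the leading term of every joint cumulant (Proposition \ref{lead}). These hold for powers up to $cn$, with $c$ depending also on the order and on the number of powers.

To see an error as small as $k^2/n^3$ we have to apply a Stein identity several times. When $k$ is proportional to $n$, we also cannot discard any fixed power of $k/n$. We therefore solve the integration by parts problem exactly, in a class of polynomials in the $p_l$ that is stable under the resulting vector fields. The key is to measure a polynomial by a weighted \emph{maximum} of its coefficients. Rotation invariance then determines one summation index at each step, which saves a factor $k$.

Several ingredients are borrowed. Loop equations as a tool for fluctuations go back to \cite{J98}, and their circular form appears in \cite{WF,Lam}. Inverting a loop operator on a weighted space of polynomials is familiar from matrix models, where $\ell^1$ norms are used \cite{GN}. On words with positive letters, our operator $T$ is a version of the Lax operator of Nazarov and Sklyanin \cite{NS}. The iterated Stein kernels are modelled on those of Nourdin and Peccati \cite{NP}, and the differential equation for the characteristic function follows Tikhomirov \cite{Tik}. The treatment of large Fourier variables is the usual argument of Malliavin calculus \cite{Nua}. The proofs below do not rely on any of the cited results.

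Section 1.1 fixes the notation. Section 2 constructs the vector fields, and Section 3 uses them to estimate cumulants. Section 4 proves the Edgeworth expansion. Section 5 contains the main theorem and a version for several powers.

\subsection{Notation}

Throughout, $\beta>0$ is fixed and $\alpha=2/\beta$. We define $p_l$ for all $l\in\mathbb Z$, so that $p_0=n$ and $p_{-l}=\overline{p_l}$, and we set $\sigma_k^2=\E|p_k|^2$. A smooth function means a smooth complex function of $(\theta_1,\dots,\theta_n)$ on the torus. We use the vector fields
\[
D_l=-\ii\sum_{a=1}^n z_a^l\frac{\partial}{\partial\theta_a},\qquad\text{which satisfy}\qquad D_lp_j=j\,p_{j+l}.
\]

The joint cumulant $\kappa(f_1,\dots,f_m)$ is the coefficient of $t_1\cdots t_m$ in $\log\E\exp(\sum t_if_i)$. For integers $l_i$ we abbreviate $\kappa(p_{l_1},\dots,p_{l_m})$ to $\kappa(l_1,\dots,l_m)$. By rotation invariance, it vanishes unless $\sum l_i=0$.

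The law of $X$ is $\mathcal L(X)$, and $\norm{\mu}_{\var}$ is the total mass of $|\mu|$ for a signed measure $\mu$. The two distances are
\[
d_{\Kol}(X,Y)=\sup_x|\PP(X\le x)-\PP(Y\le x)|,\qquad d_{\TV}(X,Y)=\tfrac12\norm{\mathcal L(X)-\mathcal L(Y)}_{\var}.
\]

The positive constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $\beta$ and on the parameters declared fixed in a statement. They never depend on $n$ or on the powers. Within a proof we may decrease $c$ finitely many times. Note that $1\le k\le cn$ forces $n\ge1/c$.

\section{Building the vector fields}

Given a polynomial $f$ in the power sums, we look for a vector field $V_f$ with $\E[fF]-\E f\,\E F=\E[V_fF]$ for all smooth $F$. The starting point is the loop equation.

\begin{lem}\label{loop}
For every integer $l\ne0$ and every smooth $F$,
\[
\E\Big[\Big((n+(\alpha-1)|l|)\,p_l+\sum_{a+b=l,\ ab>0}p_ap_b\Big)F\Big]=-\alpha\sgn(l)\,\E[D_lF].
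\]
\end{lem}

\begin{proof}
Since $\beta>0$, the density $\rho$ is absolutely continuous in each variable, with integrable derivative given by
\[
-\ii\,\frac{\partial\rho}{\partial\theta_a}=\frac1\alpha\sum_{b\ne a}\frac{z_a+z_b}{z_a-z_b}\,\rho .
\]
Let $l>0$. Integrating $-\ii\sum_a\partial_{\theta_a}(z_a^lF\rho)$ over the torus gives $\E[D_lF+(lp_l+\Sigma/\alpha)F]=0$, where
\[
\Sigma=\frac12\sum_{a\ne b}(z_a+z_b)\frac{z_a^l-z_b^l}{z_a-z_b}
=\frac12\sum_{a\ne b}\Big(z_a^l+z_b^l+2\sum_{j=1}^{l-1}z_a^jz_b^{l-j}\Big)
=(n-l)p_l+\sum_{j=1}^{l-1}p_jp_{l-j}.
\]
This is the claim. The case $l<0$ follows by conjugation, because $\overline{D_lF}=-D_{-l}\overline F$.
\end{proof}

A \emph{word} is a finite, possibly empty, sequence $w=(w_1,\dots,w_r)$ of nonzero integers. Its length is $r(w)=r$, its size is $|w|=\sum|w_i|$, and its charge is $q(w)=\sum w_i$. For an integer $K\ge1$, let $\cP_K$ be the finite-dimensional space of formal sums
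\[
f=\sum_{|w|\le K}f(w)\,[w],\qquad f(w)\in\mathbb C .
\]
Such a sum defines the smooth function $\sum f(w)u_w$, where $u_w=\prod_i(p_{w_i}/n)$ and $u_\emptyset=1$. We denote this function by $f$ as well. The norms and operators below are defined on formal sums, so relations among the functions $u_w$ play no role. For $A\ge1$ put
\[
\norm f_A=\sum_{q\in\mathbb Z}\ \max_{w:\,q(w)=q}\frac{|f(w)|}{A^{r(w)}} .
\]
This norm is nonincreasing in $A$. Norms of random variables will always be written $\norm\cdot_{L^s}$.

We multiply words by concatenation and set
\[
\overline f=\sum_w\overline{f(w)}\,[-w],\qquad D_l[v]=\sum_{j=1}^{r(v)}v_j\,[v^{j,l}].
\]
Here $v^{j,l}$ is obtained from $v$ by replacing $v_j$ with $v_j+l$, and deleting this letter if it becomes zero. Since $p_0/n=1$, these operations agree with the corresponding operations on functions.

Define a linear map $T$ by $T[\emptyset]=0$ and, for a word $(l,v)$ with first letter $l$,
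\begin{equation}\label{T}
T[l,v]=(\alpha-1)\frac{|l|}{n}[l,v]+\sum_{a+b=l,\ ab>0}[a,b,v]+\frac{\alpha\sgn(l)}{n^2}D_l[v].
\end{equation}
It preserves charge, maps $\cP_K$ into itself and commutes with conjugation. Applying Lemma \ref{loop} to $u_vF$ and dividing by $n^2$, we get
\begin{equation}\label{Tloop}
\E\big[\big((I+T)[l,v]\big)F\big]=-\frac{\alpha\sgn(l)}{n^2}\,\E[u_vD_lF].
\end{equation}
So we need to invert $I+T$.

\begin{lem}\label{invert}
Fix $A\ge1$. If $K\le cn$ and $f\in\cP_K$, then the series $h=\sum_{j\ge0}(-T)^jf$ converges in $\cP_K$. It satisfies $(I+T)h=f$ and $\norm h_{4A}\le4\norm f_A$.
\end{lem}

\begin{proof}
Let $B=4A$ and
\[
\omega(w)=B^{r(w)}e^{-r(w)|w|/K}.
\]
Define $\norm\cdot_\omega$ like $\norm\cdot_A$, with $\omega(w)$ in place of $A^{r(w)}$. For $|w|\le K$ we have $A^{r(w)}\le\omega(w)\le B^{r(w)}$, so $\norm\cdot_B\le\norm\cdot_\omega\le\norm\cdot_A$ on $\cP_K$. It is therefore enough to prove that $T$ has operator norm at most $3/4$ for $\norm\cdot_\omega$.

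As $T$ preserves charge, we consider $g\in\cP_K$ of a single charge with $|g(y)|\le\omega(y)$ for all $y$. Fix a word $w$ of length $r$ with $|w|\le K$. There are four kinds of contributions to $(Tg)(w)$.

\begin{enumerate}
\item The first term of \eqref{T} contributes at most $|\alpha-1|(K/n)\,\omega(w)$ in modulus.

\item The second term produces $w$ only from $(w_1+w_2,w_3,\dots,w_r)$, and only if $r\ge2$ and $w_1w_2>0$. This word has size $|w|$ and length $r-1$. The contribution is at most $(e/B)\,\omega(w)\le(e/4)\,\omega(w)$.

\item The third term produces $w$ without deleting a letter from the words
\[
y=(l,w_1,\dots,w_j-l,\dots,w_r),\qquad 1\le j\le r,\quad l\ne0,w_j.
\]
When $|y|\le K$, the coefficient has modulus at most $\alpha K/n^2$. Let $t$ be the distance from $l$ to the segment with endpoints $0$ and $w_j$. Then $|y|=|w|+2t$, so $\omega(y)\le B\omega(w)e^{-2(r+1)t/K}$. For each $j$, fewer than $|w_j|$ values of $l$ have $t=0$, and two values correspond to each $t\ge1$. Since
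\begin{equation}\label{geom}
2\sum_{t\ge1}e^{-2(r+1)t/K}\le\frac{K}{r+1},
\end{equation}
the contribution is at most
\[
\frac{\alpha K}{n^2}B\omega(w)\sum_{j=1}^r\Big(|w_j|+\frac K{r+1}\Big)\le 2\alpha B\frac{K^2}{n^2}\,\omega(w).
\]

\item The third term produces $w$ with a deletion from the words $y$ obtained by inserting $-l$ at one of the $r+1$ places of $w$ and then putting $l$ in front. Here $r(y)=r+2$ and $|y|=|w|+2|l|$, so $\omega(y)\le B^2\omega(w)e^{-2(r+1)|l|/K}$. The coefficient is again at most $\alpha K/n^2$. By \eqref{geom}, the contribution is at most $\alpha B^2(K^2/n^2)\,\omega(w)$.
\end{enumerate}
The norm of $T$ is thus at most $e/4+|\alpha-1|c+\alpha(2B+B^2)c^2$, which is below $3/4$ for small $c$.
\end{proof}

With $h$ as in the lemma, define
\begin{equation}\label{V}
V_f=-\frac{\alpha}{n^2}\sum_{(l,v)}h(l,v)\sgn(l)\,u_vD_l ,
\end{equation}
where the sum runs over nonempty words. This is a smooth vector field with complex coefficients, and it does not depend on the choice of $A$ or $K$. It also acts on formal sums, with $[v]$ in place of $u_v$.

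\begin{thm}\label{calc}
Fix $A\ge1$. Let $K\le cn$ and $f\in\cP_K$.
\begin{enumerate}
\item We have $|\E f|\le4\norm f_A$, and for every smooth $F$,
\begin{equation}\label{stein}
\E[fF]=\E f\,\E F+\E[V_fF].
\end{equation}
\item If $g\in\cP_L$, then $V_fg\in\cP_{K+L}$ and
\begin{equation}\label{bilin}
\norm{V_fg}_{8A}\le C\,\frac{L}{n^2}\,\norm f_A\norm g_A .
\end{equation}
\item If $f=\overline f$ as a formal sum, then $V_f$ is a real vector field.
\end{enumerate}
\end{thm}

\begin{proof}
Since $f=(I+T)h$, identity \eqref{Tloop} gives $\E[fF]=h(\emptyset)\E F+\E[V_fF]$. Taking $F=1$ shows that $h(\emptyset)=\E f$, and part 1 follows. For part 3, note that $h=\overline h$ and that conjugation exchanges the vector fields $\sgn(l)u_vD_l$ and $\sgn(-l)u_{-v}D_{-l}$.

We turn to part 2. The words in $V_fg$ have the form $(v,y^{j,l})$, where $(l,v)$ occurs in $h$ and $y$ occurs in $g$. Their size is at most $K+L$. Let $B=4A$, so that $\norm h_B\le4\norm f_A$ and $\norm g_B\le\norm g_A$. The expression $V_fg$ is bilinear in $(h,g)$. We may therefore assume that $h$ has a single charge $q$, that $g$ has a single charge $q'$, and that $\norm h_B=\norm g_B=1$. Then $V_fg$ has the single charge $q+q'$.

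Fix a word $w$ of length $r$, and count the ways to write $w=(v,y^{j,l})$. There are $r+1$ choices of the initial segment $v$. \emph{The letter $l=q-q(v)$ is then determined.} There are at most $r$ choices of $(y,j)$ without a deletion, and at most $r+1$ with one. In every case $r(l,v)+r(y)\le r+2$ and $|y_j|\le L$. Hence
\[
|(V_fg)(w)|\le\frac{\alpha L}{n^2}(r+1)(2r+1)B^{r+2}\le 4\alpha B^2\frac{L}{n^2}(2B)^r ,
\]
which proves \eqref{bilin}.
\end{proof}

\begin{rem}
The right side of \eqref{bilin} contains $L$ but not $K$. This asymmetry will let us treat powers of very different sizes together.
\end{rem}

\section{Cumulants of the power sums}

Theorem \ref{calc} lowers the order of a cumulant by one, which leads to the following bounds.

\begin{lem}\label{cum}
Fix $A\ge1$ and integers $m,s\ge1$. If $f_i\in\cP_{K_i}$ and $\max_iK_i\le cn$, then
\begin{equation}\label{cumbd}
|\kappa(f_1,\dots,f_m)|\le C\,\frac{K_1\cdots K_m}{n^{2m-2}\max_iK_i}\prod_{i=1}^m\norm{f_i}_A .
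\end{equation}
If $f\in\cP_K$ and $K\le cn$, then
\begin{equation}\label{mom}
\norm{f-\E f}_{L^s}\le C\,\frac{\sqrt K}{n}\,\norm f_A .
\end{equation}
\end{lem}

\begin{proof}
We prove \eqref{cumbd} by induction on $m$, for all $A$. The case $m=1$ is in Theorem \ref{calc}. Let $m\ge2$, and suppose that $K_1$ is the largest of the $K_i$. Apply \eqref{stein} to $f_1$ and $F=\exp(\sum_{i\ge2}t_if_i)$, divide by $\E F$, and take the coefficient of $t_2\cdots t_m$. This gives
\[
\kappa(f_1,\dots,f_m)=\sum_{i=2}^m\kappa(f_2,\dots,V_{f_1}f_i,\dots,f_m).
\]
In the $i$-th term, $V_{f_1}f_i\in\cP_{K_1+K_i}$, and $K_1+K_i$ exceeds every $K_j$. The induction hypothesis with $8A$ in place of $A$, together with \eqref{bilin}, bounds this term by $C\prod_{j\ge2}(K_j/n^2)\prod_j\norm{f_j}_A$. This is \eqref{cumbd}.

For \eqref{mom} we may take $s$ even and $\norm f_A=\norm{\overline f}_A=1$. A joint cumulant of order $m\ge2$ of copies of $f$ and $\overline f$ is $O((K/n^2)^{m-1})$, hence $O((K/n^2)^{m/2})$. The moment $\E|f-\E f|^s$ is a sum of products of such cumulants, whose orders add up to $s$.
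\end{proof}

Since $p_l=n[l]$, we obtain for nonzero integers $l_i$ with $|l_i|\le cn$
\begin{equation}\label{rough}
|\kappa(l_1,\dots,l_m)|\le C\,\frac{|l_1\cdots l_m|}{n^{m-2}\max_i|l_i|}.
\end{equation}
Inserting this into the loop equation reveals a cancellation for $m\ge3$ and identifies the leading term.

\begin{prop}\label{lead}
Fix $m\ge2$, and set $\gamma_m=(-1)^{m-1}(m-2)!\,\alpha^{m-1}(\alpha-1)$. Let $l_1,\dots,l_m$ be nonzero integers with sum zero, and suppose that $k=\max_i|l_i|\le cn$. Then
\[
\kappa(l_1,\dots,l_m)=\alpha k\,\mathbf 1_{\{m=2\}}+\frac{|l_1\cdots l_m|}{n^{m-1}}\Big(\gamma_m+O\Big(\frac kn\Big)\Big).
\]
\end{prop}

\begin{proof}
The ensemble is invariant under $\theta\mapsto-\theta$, so we may assume that $l_m=k$. Let $I=\{1,\dots,m-1\}$, and write $l_J=(l_i)_{i\in J}$ for $J\subset I$. Put
\[
\Pi=|l_1\cdots l_m|,\qquad \mathcal E=k\Pi/n^{m-1}.
\]
Apply Lemma \ref{loop} with $l=k$ and $F=\exp(\sum_{i\in I}t_ip_{l_i})$. Divide by $\E F$ and take the coefficient of $\prod_{i\in I}t_i$. We get
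\begin{equation}\label{hier}
(n+(\alpha-1)k)\,\kappa(k,l_I)+\Sigma_0+\Sigma_1=0,
\end{equation}
where
\begin{align*}
\Sigma_0&=\sum_{a=1}^{k-1}\kappa(a,k-a,l_I),\\
\Sigma_1&=\sum_{J\subset I}\sum_{a=1}^{k-1}\kappa(a,l_J)\,\kappa(k-a,l_{I\setminus J})+\alpha\sum_{i\in I}l_i\,\kappa(k+l_i,l_{I\setminus\{i\}}).
\end{align*}
By \eqref{rough}, each term of $\Sigma_0$ is $O(\Pi/n^{m-1})$, so $\Sigma_0=O(\mathcal E)$. In $\Sigma_1$ the sets $J=\emptyset$ and $J=I$ contribute nothing, and for every other $J$ at most one value of $a$ contributes.

If $m=2$, then $\Sigma_1=-\alpha kn$. So \eqref{hier} gives
\begin{equation}\label{variance}
\sigma_k^2=\alpha k+\frac{k^2}{n}\big(\gamma_2+O(k/n)\big).
\end{equation}

For $m\ge3$ we have $\gamma_m=-\alpha(m-2)\gamma_{m-1}$. By \eqref{hier} it therefore suffices to prove
\begin{equation}\label{S1}
\Sigma_1=\alpha(m-2)\gamma_{m-1}\frac{\Pi}{n^{m-2}}+O(\mathcal E).
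\end{equation}
If $m=3$, the maximality of $k$ forces $l_I=(-a,-b)$ with $a,b>0$ and $a+b=k$. By \eqref{variance},
\[
\Sigma_1=\sigma_a^2(\sigma_b^2-\alpha b)+\sigma_b^2(\sigma_a^2-\alpha a)=\frac{\alpha ab(a+b)}{n}\big(\gamma_2+O(k/n)\big),
\]
which is \eqref{S1}.

Let $m\ge4$, and assume the proposition for lower orders. If $J$ and $I\setminus J$ both have at least two elements, the corresponding product is $O(k^2\prod_{i\in I}|l_i|/n^{m-1})=O(\mathcal E)$.

Next write $\kappa_i=\kappa(k+l_i,l_{I\setminus\{i\}})$. If $l_i=-k$ then $\kappa_i=0$, because $p_0$ is constant. The sets $\{i\}$ and $I\setminus\{i\}$ together contribute $2\sigma_{|l_i|}^2\kappa_i$ if $l_i<0$, and nothing if $l_i>0$. After adding $\alpha l_i\kappa_i$, we get in both cases
\[
\alpha|l_i|\big(1+O(k/n)\big)\kappa_i=\alpha(k+l_i)\,\frac{\prod_{j\in I}|l_j|}{n^{m-2}}\big(\gamma_{m-1}+O(k/n)\big).
\]
Here we used \eqref{variance}, the induction hypothesis and $0\le k+l_i\le2k$. Finally $\sum_{i\in I}(k+l_i)=(m-2)k$, and \eqref{S1} follows.
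\end{proof}

\begin{rem}
The first terms of the variance \eqref{variance} are known, as are exact formulas for some moments of low degree; see \cite{JM,WF}. What we need is an error term that is uniform in the powers at every fixed order $m$.
\end{rem}

\section{Approximate normality of the power sums}

Fix $d\ge1$, and let $1\le k_1<\dots<k_d=K\le cn$. Put
\[
X=\Big(\frac{p_{k_1}}{\sigma_{k_1}},\dots,\frac{p_{k_d}}{\sigma_{k_d}}\Big)\in\mathbb C^d=\R^{2d},\qquad \eps=\frac{\sqrt K}{n}.
\]
By rotation invariance, $X$ has mean zero and covariance matrix $\frac12I$. We take $c\le1/4$, so that $\eps\le1/4$ and $n\le\eps^{-2}$.

For $\xi\in\R^{2d}$, let $\psi_m(\xi)$ be $\ii^m/m!$ times the $m$-th cumulant of $\langle\xi,X\rangle$. It is a homogeneous polynomial of degree $m$, and $\psi_2=-|\xi|^2/4$. Write $\norm{Q}_{\max}$ for the largest modulus of a coefficient of a polynomial $Q$. Since $\sigma_k^2\asymp k$ by \eqref{variance}, Proposition \ref{lead} gives, for fixed $m\ge3$,
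\begin{equation}\label{psi}
\norm{\psi_m}_{\max}\le C\,\frac{K^{m/2}}{n^{m-1}}\le C\eps^{m-2}.
\end{equation}
As in the classical theory \cite{BR}, define polynomials $Q_j$ by the formal identity
\[
\exp\Big(\sum_{m\ge3}t^{m-2}\psi_m(\xi)\Big)=\sum_{j\ge0}t^jQ_j(\xi).
\]
Let $\mu_N$ be the signed measure on $\R^{2d}$ with Fourier transform
\[
\widehat\mu_N(\xi)=\int e^{\ii\langle\xi,x\rangle}\,d\mu_N(x)=e^{-|\xi|^2/4}\sum_{j=0}^{N-1}Q_j(\xi).
\]
In particular, $\mu_1$ is the standard complex Gaussian law on $\mathbb C^d$.

\begin{thm}\label{edge}
Fix $\beta>0$ and integers $d,N\ge1$. There are $c,C>0$, depending only on $\beta,d,N$, such that for all $1\le k_1<\dots<k_d=K\le cn$,
\[
\norm{\mathcal L(X)-\mu_N}_{\var}\le C\Big(\frac{\sqrt K}{n}\Big)^N .
\]
\end{thm}

The proof uses two lemmas, one for small $\xi$ and one for large $\xi$. Let $X_1,\dots,X_{2d}$ be the real coordinates of $X$. Let $\ell_a$ be the power belonging to $X_a$, so that $\ell_1\le\dots\le\ell_{2d}$. With $k=\ell_a$, we represent $X_a$ by
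\[
\frac{n}{2\sigma_k}\big([k]+[-k]\big)\qquad\text{or}\qquad\frac{n}{2\ii\sigma_k}\big([k]-[-k]\big).
\]
Then
\begin{equation}\label{Xa}
X_a=\overline{X_a}\in\cP_{\ell_a},\qquad \norm{X_a}_A\le\frac{Cn}{\sqrt{\ell_a}}\quad\text{for all }A\ge1.
\end{equation}

\begin{lem}\label{low}
Fix $d$ and an integer $M\ge4$, and let $K\le cn$. For $|\xi|\le\eps^{-1/6}$,
\[
\big|\E e^{\ii\langle\xi,X\rangle}-\widehat\mu_M(\xi)\big|\le C\eps^{M/2}.
\]
\end{lem}

\begin{proof}
Fix a unit vector $v\in\R^{2d}$. Let $Y=\langle v,X\rangle$ and $\varphi(t)=\E e^{\ii tY}$. Define
\[
\Gamma_0=Y,\qquad \Gamma_{j+1}=V_{\Gamma_j}Y=\sum_bv_bV_{\Gamma_j}X_b\qquad(0\le j\le M).
\]
Then $\Gamma_j\in\cP_{(j+1)K}$. By \eqref{Xa} we have $\norm{\Gamma_0}_1\le Cn\le C\eps^{-2}$. By \eqref{bilin} and \eqref{Xa},
\[
\norm{\Gamma_{j+1}}_{8^{j+1}}\le C\sum_b\frac{\sqrt{\ell_b}}{n}\norm{\Gamma_j}_{8^j}\le C\eps\norm{\Gamma_j}_{8^j}.
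\]
Hence $\norm{\Gamma_{M+1}}_{8^{M+1}}\le C\eps^{M-1}$. Theorem \ref{calc} and \eqref{mom} now give $\E|\Gamma_{M+1}|\le C\eps^{M-1}$.

By \eqref{stein}, $\E[\Gamma_je^{\ii tY}]=(\E\Gamma_j)\varphi(t)+\ii t\,\E[\Gamma_{j+1}e^{\ii tY}]$. Iterating, we find
\[
\varphi'(t)=\Big(\ii\sum_{j=0}^M(\ii t)^j\,\E\Gamma_j\Big)\varphi(t)+O(|t|^{M+1}\eps^{M-1}).
\]
Dividing by $\varphi(t)$ near $t=0$ shows that the polynomial in parentheses is the Taylor polynomial of degree $M$ of $(\log\varphi)'$. It therefore equals $\Psi'(t)$, where $\Psi(t)=\sum_{m=2}^{M+1}\psi_m(tv)$.

For $0\le t\le\eps^{-1/6}$, \eqref{psi} gives $\Psi(t)=-t^2/4+O(1)$. So $|e^{\Psi(t)-\Psi(s)}|\le C$ for $0\le s\le t$. Solving the differential equation, and using $M\ge4$, we obtain
\[
|\varphi(t)-e^{\Psi(t)}|\le C\int_0^ts^{M+1}\eps^{M-1}\,ds\le C\eps^{M-1-(M+2)/6}\le C\eps^{M/2}.
\]

It remains to compare $e^{\Psi(t)}$ with $\widehat\mu_M(\xi)$ at $\xi=tv$. Consider the entire function
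\[
\Phi(\zeta)=\exp\Big(\sum_{m=3}^{M+1}\zeta^{m-2}\psi_m(\xi)\Big).
\]
Its first $M$ Taylor coefficients are $Q_0(\xi),\dots,Q_{M-1}(\xi)$, and $e^{\Psi(t)}=e^{-t^2/4}\Phi(1)$. On the circle $|\zeta|=\eps^{-1/2}\ge2$, the $m$-th term of the exponent is $O(\eps^{(m-3)/3})$, so $|\Phi|\le C$ there. Cauchy's estimates give $|\Phi(1)-\sum_{j<M}Q_j(\xi)|\le C\eps^{M/2}$.
\end{proof}

\begin{lem}\label{high}
Fix $d$ and an integer $M\ge1$, and let $K\le cn$. There is a smooth function $\chi$ on the torus, with values in $[0,1]$, such that
\[
\E[1-\chi]\le C\eps^M\qquad\text{and}\qquad\big|\E[\chi e^{\ii\langle\xi,X\rangle}]\big|\le C|\xi|^{-M}\quad\text{for all }\xi\ne0.
\]
\end{lem}

\begin{proof}
Write $V_a=V_{X_a}$. These are real vector fields, and $\E[V_aF]=\E[X_aF]$ by \eqref{stein}. We first show that the functions
\begin{equation}\label{iter}
g=V_{a_j}\cdots V_{a_1}X_b,\qquad 0\le j\le M+1,
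\end{equation}
satisfy $\norm g_{L^s}\le C$ for each fixed $s$. Only finitely many values of $s$, depending on $d$ and $M$, will be used.

We have $g\in\cP_L$ with $L=\ell_b+\ell_{a_1}+\dots+\ell_{a_j}$, and we claim that $\norm g_{8^j}\le Cn/\sqrt L$. For $j=0$ this is \eqref{Xa}. If it holds for $g$, then \eqref{bilin} gives
\begin{equation}\label{step}
\norm{V_ag}_{8^{j+1}}\le C\frac{L}{n^2}\cdot\frac n{\sqrt{\ell_a}}\cdot\frac n{\sqrt L}=C\sqrt{\frac L{\ell_a}}\le\frac{Cn}{\sqrt{L+\ell_a}},
\end{equation}
since $L+\ell_a\le n$ for small $c$. This proves the claim, and \eqref{mom} then gives $\norm{g-\E g}_{L^s}\le C$. The means are bounded too, because $\E X_b=0$ and $\E[V_ag]=\E[X_a(g-\E g)]$.

Now consider the real matrix $S_{ab}=V_aX_b$. Its mean is $\E[X_aX_b]=\frac12\delta_{ab}$. If $a\ge b$, then $S_{ab}\in\cP_{2K}$ and $\norm{S_{ab}}_8\le C\sqrt{\ell_b/\ell_a}\le C$ by \eqref{step}. So \eqref{mom} yields
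\[
\norm{S_{ab}-\tfrac12\delta_{ab}}_{L^s}\le C\eps\qquad(a\ge b).
\]
The other entries are bounded in $L^s$. Every term in the expansion of $\det S$, except the diagonal one, contains an entry with $a>b$. By H\"older's inequality,
\[
\norm{\det S-4^{-d}}_{L^M}\le C\eps.
\]
Choose $\eta\in C_c^\infty((0,\infty))$, with values in $[0,1]$ and equal to $1$ near $4^{-d}$, and put $\chi=\eta(\det S)$. Markov's inequality gives $\E[1-\chi]\le C\eps^M$.

On the set $\{\det S>0\}$ we have $\sum_a(S^{-1})_{ba}V_ae^{\ii\langle\xi,X\rangle}=\ii\xi_be^{\ii\langle\xi,X\rangle}$. Hence, for smooth $G$ supported in this set,
\[
\ii\xi_b\,\E[Ge^{\ii\langle\xi,X\rangle}]=\E[(U_bG)e^{\ii\langle\xi,X\rangle}],\qquad U_bG=\sum_a(X_a-V_a)\big((S^{-1})_{ba}G\big).
\]
By Cramer's rule and the chain rule, $U_b^M\chi$ is a finite sum of terms $\widetilde\eta(\det S)P$. Here $\widetilde\eta\in C_c^\infty((0,\infty))$, and $P$ is a polynomial in the functions \eqref{iter}. The number of terms, the functions $\widetilde\eta$ and the polynomials do not depend on $n$ or on the powers. Thus $\E|U_b^M\chi|\le C$. Choosing $b$ with $|\xi_b|$ maximal finishes the proof.
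\end{proof}

\begin{proof}[Proof of Theorem \ref{edge}]
Let $M=6(d+1)N+2d$ and $R=\eps^{-1/6}$. With $\chi$ from Lemma \ref{high}, define the measure $\nu(\cdot)=\E[\chi\mathbf 1_{\{X\in\cdot\}}]$. Then $\norm{\mathcal L(X)-\nu}_{\var}\le C\eps^M$.

By \eqref{psi}, $\norm{Q_j}_{\max}\le C\eps^j$, and $Q_j$ has degree at most $3j$. So the density of $\mu_M$ is $e^{-|x|^2}$ times a polynomial of bounded degree with bounded coefficients, and $\norm{\mu_M-\mu_N}_{\var}\le C\eps^N$. It remains to compare $\nu$ with $\mu_M$.

Using Lemma \ref{low} on $|\xi|\le R$ and Lemma \ref{high} on $|\xi|>R$, we get
\[
\int_{\R^{2d}}|\widehat\nu-\widehat\mu_M|\,d\xi\le CR^{2d}\eps^{M/2}+CR^{2d-M}\le C\eps^{(M-2d)/6}=C\eps^{(d+1)N}.
\]
By Fourier inversion, $\nu$ has a density, which differs from that of $\mu_M$ by at most $C\eps^{(d+1)N}$. The ball of radius $\eps^{-N/2}$ has volume $C\eps^{-dN}$, so it contributes $O(\eps^N)$ to $\norm{\nu-\mu_M}_{\var}$. Both $\nu$ and $|\mu_M|$ have bounded second moments, so their masses outside this ball are also $O(\eps^N)$.
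\end{proof}

\section{Sharp rates of exponentiality}

We can now state the main theorem. Let $Z$ be exponential with mean one, and set
\[
a_{\Kol}=(\sqrt2-1)e^{\sqrt2-2},\qquad a_{\TV}=a_{\Kol}+(\sqrt2+1)e^{-\sqrt2-2}.
\]

\begin{thm}\label{main}
Fix $\beta>0$, and let $\alpha=2/\beta$. There are $c,C>0$, depending only on $\beta$, such that for $1\le k\le cn$ and $*\in\{\Kol,\TV\}$,
\begin{align}
\Big|d_*(W_k,Z)-\frac{|\alpha-1|}{e}\,\frac kn\Big|&\le C\frac{k^2}{n^2},\label{m1}\\
\Big|d_*(\widetilde W_k,Z)-a_*\,\alpha|\alpha-1|\,\frac{k^2}{n^3}\Big|&\le C\frac{k^3}{n^4},\label{m2}\\
\Big|d_*(\widetilde W_k,Z)-\frac{a_*}2\,\big|\E\widetilde W_k^2-2\big|\Big|&\le C\frac{k^3}{n^5}.\label{m3}
\end{align}
If $\beta\ne2$, then in the same range
\begin{equation}\label{m4}
\inf_{s>0}d_*(s|p_k|^2,Z)\ge\frac{k^2}{Cn^3}.
\end{equation}
\end{thm}

\begin{rem}\mbox{}
\begin{enumerate}
\item Since distances are at most one, \eqref{m1} implies $d_{\TV}(W_k,Z)\le Ck/n$ for all $k,n\ge1$, with a larger $C$.
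\item For $\beta\ne2$, \eqref{m3} gives the distance with relative error $O(k/n^2)$. It is thus an asymptotic equality in the whole range, including $k$ proportional to $n$.
\item We have not tried to make $c$ large, and we claim nothing about $\widetilde W_k$ for $k>cn$.
\end{enumerate}
\end{rem}

\begin{proof}
Let $X=p_k/\sigma_k$, so that $\widetilde W_k=|X|^2$, and let $\lambda=\E\widetilde W_k^2-2$. By Proposition \ref{lead} with $m=2$ and $m=4$,
\begin{equation}\label{lambda}
\lambda=\frac{\kappa(k,k,-k,-k)}{\sigma_k^4}=-2\alpha(\alpha-1)\frac{k^2}{n^3}+O\Big(\frac{k^3}{n^4}\Big).
\end{equation}
The law of $X$ is rotation invariant. So $\psi_m=0$ for odd $m$, and the fourth cumulant of $\operatorname{Re}X$ is $\frac38\E|X|^4-\frac34=\frac38\lambda$. It follows that
\[
Q_1=Q_3=Q_5=0,\qquad Q_2=\psi_4=\frac{\lambda}{64}|\xi|^4,\qquad Q_4=\psi_6+\frac12\psi_4^2 .
\]
By \eqref{psi}, $\norm{Q_4}_{\max}\le Ck^3/n^5$, while $\eps^6=k^3/n^6$. Theorem \ref{edge} with $d=1$ and $N=6$ therefore shows that $\mathcal L(X)$ is within $Ck^3/n^5$, in $\norm\cdot_{\var}$, of the signed measure on $\mathbb C$ with density
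\[
\Big(1+\frac\lambda{64}\Delta^2\Big)\frac{e^{-|z|^2}}{\pi}=\Big(1+\frac\lambda4\big(|z|^4-4|z|^2+2\big)\Big)\frac{e^{-|z|^2}}{\pi}.
\]
Taking images under $z\mapsto|z|^2$, we obtain on $[0,\infty)$
\begin{equation}\label{dens}
\Big\Vert\mathcal L(\widetilde W_k)-\Big(e^{-x}+\frac\lambda4H'(x)\Big)dx\Big\Vert_{\var}\le C\frac{k^3}{n^5},\qquad H(x)=x(2-x)e^{-x}.
\end{equation}

The function $H$ increases from $0$ to $H(2-\sqrt2)=2a_{\Kol}$, decreases to $H(2+\sqrt2)=-2(a_{\TV}-a_{\Kol})$, and then increases to $0$. Since $a_{\TV}<2a_{\Kol}$, we have
\[
\sup_{x\ge0}|H(x)|=2a_{\Kol},\qquad \frac12\int_0^\infty|H'(x)|\,dx=2a_{\TV}.
\]
So \eqref{dens} gives \eqref{m3}, and \eqref{lambda} then gives \eqref{m2}.

Next, $W_k=\tau\widetilde W_k$, where by \eqref{variance}
\[
\tau=\frac{\sigma_k^2}{\alpha k}=1-(\alpha-1)\frac kn+O\Big(\frac{k^2}{n^2}\Big).
\]
Both distances are invariant under scaling, so
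\[
|d_*(W_k,Z)-d_*(\tau Z,Z)|\le d_*(\widetilde W_k,Z)\le Ck^2/n^3.
\]
For $\tau\ne1$ the densities of $\tau Z$ and $Z$ cross exactly once. Hence, for either distance,
\[
d_*(\tau Z,Z)=\sup_{x\ge0}|e^{-x/\tau}-e^{-x}|=|\tau-1|\sup_{x\ge0}xe^{-x}+O(|\tau-1|^2).
\]
The last supremum is $1/e$, which proves \eqref{m1}.

Finally, let $\delta=d_{\Kol}(s|p_k|^2,Z)$. The tail function of $\widetilde W_k$ is then uniformly within $\delta$ of $e^{-bx}$ for some $b>0$. Since $e^{-2b}=(e^{-b})^2$,
\[
\big|\PP(\widetilde W_k>2)-\PP(\widetilde W_k>1)^2\big|\le3\delta .
\]
By \eqref{dens}, $\PP(\widetilde W_k>x)=e^{-x}-\frac\lambda4H(x)+O(k^3/n^5)$. As $H(1)=1/e$ and $H(2)=0$, the left side above equals $|\lambda|/(2e^2)+O(k^3/n^5)$. For $\beta\ne2$ and small $c$, \eqref{m4} now follows from \eqref{lambda} and $d_{\TV}\ge d_{\Kol}$.
\end{proof}

The same expansion gives the order of the error for several powers. For the moduli it depends only on the largest power. For the power sums themselves it also depends on additive relations among the powers.

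\begin{coro}\label{joint}
Fix $\beta>0$ with $\beta\ne2$, and fix $d\ge1$. Let $1\le k_1<\dots<k_d=K\le cn$, where $c=c(\beta,d)>0$ is small. Let $Z_1,\dots,Z_d$ be independent copies of $Z$, and let $G$ be a standard complex Gaussian vector in $\mathbb C^d$. Then
\[
d_{\TV}\big((\widetilde W_{k_j})_{j\le d},(Z_j)_{j\le d}\big)\asymp\frac{K^2}{n^3},\qquad
d_{\TV}\big((p_{k_j}/\sigma_{k_j})_{j\le d},G\big)\asymp\frac{K^2}{n^3}+\frac{\Lambda}{n^2}.
\]
Here $\Lambda$ is the maximum of $\sqrt{k_ik_jk_l}$ over the relations $k_i+k_j=k_l$, with $i=j$ allowed, and $\Lambda=0$ if there is no such relation.
\end{coro}

\begin{proof}
Apply Theorem \ref{edge} with $N=4$. The error is $O(K^2/n^4)$, and
\[
Q_1=\psi_3,\qquad Q_2=\psi_4+\tfrac12\psi_3^2,\qquad Q_3=\psi_5+\psi_3\psi_4+\tfrac16\psi_3^3 .
\]
By \eqref{psi}, $\norm{Q_2}_{\max}+\norm{Q_3}_{\max}\le CK^2/n^3$. The part of the density of $\mu_4$ that comes from $Q_1$ is odd, so its image under $(x_j)\mapsto(|x_j|^2)$ is zero. This gives the upper bound for the moduli. The lower bound follows from \eqref{m4} for the last coordinate.

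The real coordinates of $X$ and the variables $p_{\pm k_j}/\sigma_{k_j}$ are related by a fixed invertible linear map. Since $\gamma_3$ and $\gamma_4$ are nonzero, Proposition \ref{lead} gives, for small $c$,
\[
\norm{\psi_3}_{\max}\asymp\frac\Lambda{n^2},\qquad \norm{\psi_4}_{\max}\asymp\frac{K^2}{n^3}.
\]
The polynomials $\psi_3$ and $\psi_4$ are the homogeneous parts of degrees $3$ and $4$ of $Q_1+Q_2+Q_3$. All norms on the polynomials of degree at most $9$ in $2d$ variables are equivalent, so
\[
\norm{\mu_4-\mu_1}_{\var}\asymp\norm{Q_1+Q_2+Q_3}_{\max}\asymp\frac{K^2}{n^3}+\frac{\Lambda}{n^2}.
\]
Since $n\ge1/c$, the error $O(K^2/n^4)$ is absorbed when $c$ is small.
\end{proof}

\end{document}
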